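# On Multiple Hypothesis Testing with Rejection Option for Arbitrarily Varying Quantum Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing of $M$ hypotheses about an arbitrarily varying source (AVS) when the detector may reject all of them. The source may emit quantum systems, so discrete AVS's are the commuting case. For every $M$ we determine the exact region of exponents of the total and of the undetected errors. Its description has no limit over the block length: it consists of two conditions on polynomial hulls of explicit sets of single-copy matrices. The first compares one hypothesis with all its rivals at once. The second couples the rejection probabilities under two hypotheses and is redundant for classical sources. The region is found in closed form for pure sources, and for all AVS's when undetected errors are forbidden.

## I. Introduction

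An identification system often pays less for declining to answer than for answering wrongly. With this motivation Grigoryan, Harutyunyan, Voloshynovskiy and Koval [1] studied the achievable error exponents (reliabilities) of multiple hypothesis testing (HT) with rejection for discrete AVS's. They built on Tuncel [2] and on Fu and Shen [3]. Binary HT for adaptively varying sources was treated later in [4].

For quantum sources less is known. Without rejection, the tradeoff for two memoryless sources is the quantum Hoeffding bound [5]. Li [6] reduced the minimum error for $M$ sources to pairs, and Cheng and Liu [7] made this reduction dimension-free. Fang and Hayashi [8] obtained Hoeffding and Chernoff bounds for composite hypotheses that include AVS's. Their formulas are regularized, that is, limits over the block length. Mosonyi, Szilágyi and Weiner [9] showed that composite quantum exponents can be smaller than the worst pairwise ones. The closest work with rejection is that of Ji and Regula [10], on two memoryless sources. They determine the exponents when the rejection probability tends to zero or to one, and give achievable schemes when it decays exponentially.

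Theorem 1 below gives the exact region with exponentially decaying rejection probabilities, for any number of quantum AVS's, without regularization or support assumptions. It extends the main theorem of [1] to noncommuting sources and to separate exponents for undetected errors. It also corrects that theorem (Remark 1). The main difficulty is that good tests for different hypotheses do not commute, yet must be merged into one measurement without increasing the much smaller undetected errors.

As in Forney's erasure decoding [11], undetected errors are grouped by the true hypothesis. We do not treat a separate exponent for each ordered pair of hypotheses.

## II. Models of source and HT

Let $\mathbb M$ be the space of complex $d\times d$ matrices and $\mathcal S$ a finite set of source states. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. Logarithms are natural, and $a_N\lesssim b_N$ means $a_N\le e^{o(N)}b_N$.

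Hypothesis $H_m$, $m=1,\dots,M$, is a family of density matrices $\{\rho_{m,s}\}_{s\in\mathcal S}\subset\mathbb M$, with convex hull $\mathcal W_m$. Under $H_m$ the detector receives
$$\rho_{m,\mathbf s}=\rho_{m,s_1}\otimes\dots\otimes\rho_{m,s_N}$$
for an unknown $\mathbf s\in\mathcal S^N$. Diagonal matrices give the model of [1].

A test consists of operators $T_m\ge0$ with $T_R=I-\sum_mT_m\ge0$, where $R$ stands for rejection. Its total and undetected error probabilities are
$$\alpha_m=\max_{\mathbf s}\operatorname{tr}\rho_{m,\mathbf s}(I-T_m),\qquad \beta_m=\max_{\mathbf s}\sum_{l\ne m}\operatorname{tr}\rho_{m,\mathbf s}T_l .$$
Its rejection probability is $\alpha_{R,m}=\max_{\mathbf s}\operatorname{tr}\rho_{m,\mathbf s}T_R\le\alpha_m$.

**Definition 1.** A point $(\mathbf E,\mathbf U)$ with $0\le E_m\le U_m<\infty$ is *achievable* if some sequence of tests satisfies $\alpha_m\lesssim e^{-NE_m}$ and $\beta_m\lesssim e^{-NU_m}$ for all $m$. The set of achievable points is $\mathcal R(M,R)$.

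The restriction $E_m\le U_m$ loses nothing, since $\beta_m\le\alpha_m$.

## III. Basic properties

### A. Mixtures

Let $\mathcal P_N$ consist of the types of $\mathcal S^N$ and the uniform distribution on $\mathcal S$. Put $\rho_{m,P}=\sum_sP(s)\rho_{m,s}$ and $\widetilde\Omega_m=\sum_{P\in\mathcal P_N}\rho_{m,P}^{\otimes N}$. Let $\Pi_m$ project onto the support of $\sum_s\rho_{m,s}$. Then $\widetilde\Omega_m$ has support projection $\Pi_m^{\otimes N}$, and its nonzero eigenvalues lie in $[c^N,|\mathcal P_N|]$ for some $c>0$.

Round these eigenvalues down to integer powers of $e$ and call the result $\Omega_m$. It is permutation invariant and has $O(N)$ distinct eigenvalues. Set
$$A_m=e^{NE_m}\Omega_m\ \le\ B_m=e^{NU_m}\Omega_m .$$

We have $\sqrt{\Omega_m}=\sum_PC_P\sqrt{\rho_{m,P}}^{\otimes N}$ with the contractions $C_P=\sqrt{\Omega_m}\,\widetilde\Omega_m^{-1}\sqrt{\rho_{m,P}}^{\otimes N}$, the inverse being taken on the support. Hence, uniformly in $X$,
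$$\|\sqrt{\Omega_m}X\|_r\lesssim\max_{\rho\in\mathcal W_m}\|\sqrt\rho^{\otimes N}X\|_r,\qquad r=1,2, \tag{1}$$
and likewise for multiplication on the right.

For achievability it suffices to find tests with
$$\operatorname{tr}A_m(I-T_m)\lesssim1,\qquad \operatorname{tr}B_lT_m\lesssim1\quad(l\ne m). \tag{2}$$
This is Ahlswede's robustification argument. Averaging a test over permutations preserves (2). For an invariant $T\ge0$ and $\mathbf s$ of type $P$,
$$\operatorname{tr}\rho_{m,\mathbf s}T\le(N+1)^{|\mathcal S|}\operatorname{tr}\rho_{m,P}^{\otimes N}T\lesssim\operatorname{tr}\Omega_mT .$$

### B. Polynomial hulls

The map $X\mapsto p_X$, where $p_X(x)=\operatorname{tr}Xx^{\otimes N}$, is a bijection from permutation invariant operators onto homogeneous polynomials of degree $N$ on $\mathbb M$. By Schur's lemma, $\|X\|_2^2$ equals $\binom{N+d^2-1}{N}$ times the mean of $|p_X|^2$ over the unit sphere. So for invariant $X$,
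$$\|X\|_2\lesssim\max_{\|z\|_2\le1}|p_X(z)|. \tag{3}$$

The *polynomial hull* of a set $K$, bounded or not, is
$$\widehat K=\{v:\ |p(v)|\le\sup\nolimits_K|p|\ \text{ for all holomorphic polynomials }p\}.$$
A set is *balanced* if it is stable under scalars of modulus at most one. For balanced $K$ it suffices to test homogeneous polynomials. Indeed, the homogeneous parts of $p$ are bounded on $K$ by $\sup_K|p|$. This gives $|p(v)|\le(1+\deg p)\sup_K|p|$, and passing to powers of $p$ removes the factor.

**Definition 2.** Compact sets $K^0,K^1\subset\mathbb M$ are *separated* if, for every $t>1$, no connected component of
$$\Sigma_t=\widehat{K^0\cup K^1}\cap\{x:\operatorname{tr}x=t\}$$
meets both $K^0$ and $K^1$.

**Lemma 1.** *Let $K^0$ and $K^1$ be finite unions of compact convex balanced sets. They are separated if and only if $(\operatorname{tr}x)^N=p_N(x)+q_N(x)$ for homogeneous polynomials of degree $N$ with $\sup_{K^0}|p_N|\lesssim1$ and $\sup_{K^1}|q_N|\lesssim1$.*

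*Proof.* Put $K=K^0\cup K^1$ and fix $t>1$.

Suppose the sets are separated. Since $\Sigma_t$ is compact, it splits into disjoint compact parts containing $K^0\cap\Sigma_t$ and $K^1\cap\Sigma_t$ respectively. Within the hyperplane $\operatorname{tr}x=t$, let $\chi$ equal $0$ near the first part and $1$ near the second.

We use two standard facts [12]. The set $\widehat K$ has a basis of pseudoconvex neighbourhoods, and a holomorphic function on a hyperplane section of a pseudoconvex open set extends to that set. Thus some $h$, holomorphic near $\widehat K$, agrees with $\chi$ on the hyperplane. The functions
$$\frac{h(x)}{1-\operatorname{tr}x/t}\qquad\text{and}\qquad\frac{1-h(x)}{1-\operatorname{tr}x/t}$$
are holomorphic near $K^0$ and near $K^1$ respectively. Their Taylor terms of degree $N$ at the origin add up to $t^{-N}(\operatorname{tr}x)^N$. By Cauchy's estimate on the discs $\{\zeta x:|\zeta|\le1\}$, these terms are bounded on $K^0$ and on $K^1$ respectively, uniformly in $N$. So the infimum of $\sup_{K^0}|p_N|+\sup_{K^1}|q_N|$ over all splittings is $O(t^N)$. This holds for every $t>1$, as required.

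Conversely, let $p_N,q_N$ be given. Let $C_j$ be the convex pieces of $K^0$ and $K^1$, and put $J(v)=\{j:v\in\operatorname{span}C_j\}$. First,
$$v\in\widehat K\ \Longrightarrow\ v\text{ lies in the polynomial hull of }\textstyle\bigcup_{j\in J(v)}C_j. \tag{4}$$
To see this, take a product $g$ of linear forms with $g(v)=1$ that vanishes on every $C_j$ with $j\notin J(v)$. Apply the definition of $\widehat K$ to $gp^n$ and let $n\to\infty$.

Fix $v\in\Sigma_t$, take $v'\in\Sigma_t$ close to $v$, and put $\eta=v-v'$. Subspaces are closed, so $J(v')\subset J(v)$. For $j\in J(v')$ we therefore have $\eta\in\operatorname{span}C_j$, and $C_j+\eta\subset(1+c\|\eta\|_2)C_j$ with a constant $c$. Since $\operatorname{tr}\eta=0$,
$$p_N(x+\eta)-p_N(x)=q_N(x)-q_N(x+\eta).$$
Use the left side on pieces of $K^0$ and the right side on pieces of $K^1$. The modulus of this polynomial is then $\lesssim(1+c\|\eta\|_2)^N$ on each $C_j$ with $j\in J(v')$. By (4) the same bound holds at $x=v'$. Hence $p_N(v)-p_N(v')=o(t^N)$ whenever $v'$ is close enough to $v$.

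The last relation is an equivalence on $\Sigma_t$ with open classes, so each component lies in one class. But $t^{-N}p_N$ tends to $0$ on $K^0\cap\Sigma_t$ and to $1$ on $K^1\cap\Sigma_t$. ∎

The second half of the next lemma rests on the asymptotic equivalence of injective and projective norms on symmetric tensors, due to Finski [13, Theorem 3.13]. We derive the form we need.

**Lemma 2.** *Let $\nu_1,\nu_2,\nu_3$ be seminorms on a finite-dimensional complex space $V$. Let $Z=\{y:\min_j\nu_j(y)\le1\}$ and $v\in V$.*

*(i) If $v\in\widehat Z$, then each $v^{\otimes N}$ is a finite sum $\sum_ic_iy_i^{\otimes N}$ with $y_i\in Z$ and $\sum_i|c_i|\le2$.*

*(ii) Suppose $v^{\otimes N}=Y_1+Y_2+Y_3$, where $|\phi^{\otimes N}(Y_j)|\lesssim1$ uniformly over linear forms $\phi$ with $|\phi|\le\nu_j$. Then $v\in\widehat Z$.*

*Proof.* (i) Let $C$ be the absolutely convex hull of $\{y^{\otimes N}:y\in Z\}$. Linear forms on symmetric tensors are homogeneous polynomials, so the Hahn–Banach theorem gives $v^{\otimes N}\in\overline C$. The set $C$ spans the symmetric tensors and is thus a neighbourhood of zero among them. Hence $\overline C\subset2C$.

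(ii) By Liouville's theorem, a polynomial bounded on $Z$ is invariant under translations by each $\ker\nu_j$. We may therefore pass to $V/\sum_j\ker\nu_j$ and assume that the $\nu_j$ are norms and $n=\dim V\ge1$.

Choose a smoothly bounded convex domain $\mathcal G_j\subset V^*$ between the closed dual unit ball of $\nu_j$ and its $(1+\varepsilon)$-multiple. Write the complex tangent hyperplane at $\xi\in\partial\mathcal G_j$ as $\{\phi:\phi(y_\xi)=1\}$. It misses the dual ball, so $\nu_j(y_\xi)\le1$. The Cauchy–Leray formula [14, Ch. IV] provides a finite complex measure $\lambda_j$ such that every polynomial $f$ satisfies
$$f(\phi)=\int_{\partial\mathcal G_j}\frac{f(\xi)\,d\lambda_j(\xi)}{(1-\phi(y_\xi))^n},\qquad\phi\in\mathcal G_j .$$
Take $f(\phi)=\phi^{\otimes N}(Y_j)$ and compare terms of degree $N$:
$$f(\phi)=\binom{N+n-1}{N}\int f(\xi)\,\phi(y_\xi)^N\,d\lambda_j(\xi).$$
Summing over $j$ gives $v^{\otimes N}=\int_Zy^{\otimes N}d\mu_N$, where $\mu_N$ has total variation $\lesssim(1+\varepsilon)^N$. For $p$ homogeneous of degree $k\ge1$, apply this identity to $p^{N/k}$ along multiples $N$ of $k$. We obtain $|p(v)|\le(1+\varepsilon)^k\sup_Z|p|$. Let $\varepsilon\to0$. ∎

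### C. Operator inequalities

The next lemma turns arbitrary operators into a test.

**Lemma 3.** *Let $A_m\ge0$ and $X_m$ be operators, $m=1,\dots,M$, and put $G_{lm}=\sqrt{A_l}X_l^*X_m\sqrt{A_m}$. There is a test with $T_m\le2X_mX_m^*$ and*
$$\operatorname{tr}A_m(I-T_m)\le2\|(I-X_m)\sqrt{A_m}\|_2^2+\sum_{l\ne m}\|G_{lm}\|_1 .$$

*Proof.* By continuity and compactness of the set of tests, assume $A_m>0$. With $|G|=(G^*G)^{1/2}$, define
$$\Lambda_m=A_m^{-1/2}\sum_{l\ne m}|G_{lm}|\,A_m^{-1/2},$$
$$\Gamma_m=X_m^*X_m+(I-X_m)^*(I-X_m)+\Lambda_m\ \ge\ \tfrac12I,$$
and $T_m=X_m\Gamma_m^{-1}X_m^*$. Then $T_m\le2X_mX_m^*$.

The polar decomposition gives $2\operatorname{Re}u^*Gw\le u^*|G^*|u+w^*|G|w$. Since $G_{ml}=G_{lm}^*$, all vectors $v_1,\dots,v_M$ satisfy
$$\Big\|\sum_mX_mv_m\Big\|^2\le\sum_mv_m^*(X_m^*X_m+\Lambda_m)v_m\le\sum_mv_m^*\Gamma_mv_m .$$
So the row $(X_m\Gamma_m^{-1/2})_m$ is a contraction, that is, $\sum_mT_m\le I$.

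Finally, $(X_m-\Gamma_m)\Gamma_m^{-1}(X_m-\Gamma_m)^*\ge0$ yields
$$I-T_m\le I-X_m-X_m^*+\Gamma_m=2(I-X_m)^*(I-X_m)+\Lambda_m .$$
Take the trace against $A_m$. ∎

Note that $X_l^*X_m=(I-X_l)^*(I-X_m)+(X_l^*+X_m-I)$. By Lemma 3 and Hölder's inequality, tests satisfying (2) exist once we have operators such that, for all $l\ne m$,
$$\|(I-X_m)\sqrt{A_m}\|_2,\quad\|\sqrt{B_l}X_m\|_2,\quad\|\sqrt{A_l}(X_l^*+X_m-I)\sqrt{A_m}\|_1\ \lesssim1. \tag{5}$$

Our last tool orders eigenvectors by their eigenvalues, as Li's Gram–Schmidt construction [6] does.

**Lemma 4.** *Let $A\ge0$ and $\delta I\le F\le I$ with $0<\delta\le\frac12$. There is an operator $S$ with*
$$SS^*=F,\qquad S^*AS\le A,\qquad\|\sqrt A(I-S)\|_2^2\le2\log(1/\delta)\operatorname{tr}A(I-F).$$

*Proof.* Work in an eigenbasis of $A$ with eigenvalues $a_1\ge a_2\ge\cdots$. Let $S$ be the lower triangular Cholesky factor of $F$, with positive diagonal.

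If $A>0$, the function $A^\zeta SA^{-\zeta}$ is bounded on $\operatorname{Re}\zeta\ge0$ by triangularity, and its norm is at most $1$ on the imaginary axis. The maximum principle at $\zeta=\frac12$ gives $S^*AS\le A$. For singular $A$, apply this to $A+\varepsilon I$.

Let $F^{(k)}$ be the leading $k\times k$ block of $F$. The $i$th diagonal entry of $(I-S)(I-S)^*$ is $1-2S_{ii}+F_{ii}\le2(1-S_{ii})\le-\log S_{ii}^2$. So the first $k$ diagonal entries sum to at most
$$-\log\det F^{(k)}\le2\log(1/\delta)\sum_{i\le k}(1-F_{ii}),$$
because $-\log x\le2\log(1/\delta)(1-x)$ on $[\delta,1]$. Summation by parts against the decreasing $a_i$ finishes the proof. ∎

## IV. Region of achievable reliabilities

Define subsets of $\mathbb M$ by
$$\mathcal K_m=\{e^{E_m/2}\sqrt\rho\,z:\ \rho\in\mathcal W_m,\ \|z\|_2\le1\},$$
$$\mathcal L_l=\{e^{U_l/2}z\sqrt\sigma:\ \sigma\in\mathcal W_l,\ \|z\|_2\le1\}.$$
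They are compact and balanced. They are also convex. Indeed, for a convex combination $\rho=\sum_i\lambda_i\rho_i$, the row $(\sqrt{\lambda_i\rho_i})_i$ is $\sqrt\rho$ times a contraction. Hence $\sum_i\lambda_i\sqrt{\rho_i}z_i=\sqrt\rho\,z$ with $\|z\|_2^2\le\sum_i\lambda_i\|z_i\|_2^2$.

For $l<m$ let $\mathcal Z_{lm}\subset\mathbb M$ be the union of the unit balls of the seminorms
$$\nu_1(y)=e^{U_l/2}\max_\sigma\|\sqrt\sigma\,y\|_2,\qquad\nu_2(y)=e^{U_m/2}\max_\rho\|y\sqrt\rho\|_2,$$
$$\nu_3(y)=e^{(E_l+E_m)/2}\max_{\sigma,\rho}\|\sqrt\sigma\,y\sqrt\rho\|_1,$$
where $\sigma\in\mathcal W_l$ and $\rho\in\mathcal W_m$.

**Theorem 1.** *A point $(\mathbf E,\mathbf U)$ belongs to $\mathcal R(M,R)$ if and only if*

**(A)** *for every $m$, the sets $\bigcup_{l\ne m}\mathcal L_l$ and $\mathcal K_m$ are separated, and*

**(B)** *for every $l<m$, the identity matrix lies in $\widehat{\mathcal Z}_{lm}$.*

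*Proof.* For the direct part, assume (A) and (B). We construct operators satisfying (5).

*Step 1: one hypothesis against the others.* Fix $m$. Lemma 1 gives an invariant $X$ with $|p_X|\lesssim1$ on every $\mathcal L_l$, $l\ne m$, and $|p_{I-X}|\lesssim1$ on $\mathcal K_m$. Apply (3) to $\sqrt\sigma^{\otimes N}X$ and to $(I-X)\sqrt\rho^{\otimes N}$, and then use (1). This gives $\|\sqrt{B_l}X\|_2\lesssim1$ and $\|(I-X)\sqrt{A_m}\|_2\lesssim1$.

Lemma 3 with a single index yields $0\le F_m\le I$ with $\operatorname{tr}A_m(I-F_m)\lesssim1$ and $\operatorname{tr}B_lF_m\lesssim1$. Replace $F_m$ by $(1-\delta)F_m+\delta I$ with $\delta=e^{-N^2}$, which preserves these bounds. Since $F^2\le F$ whenever $0\le F\le I$,
$$\|(I-F_m)\sqrt{A_m}\|_2,\quad\|\sqrt{B_l}F_m\|_2\ \lesssim1\qquad(l\ne m). \tag{6}$$
Apply Lemma 4 to $A_m$ and $F_m$. As $B_m$ is a multiple of $A_m$, we get contractions $S_m$ with
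$$S_m^*B_mS_m\le B_m,\qquad\|\sqrt{A_m}(I-S_m)\|_2,\quad\|\sqrt{B_l}S_m\|_2\ \lesssim1\qquad(l\ne m). \tag{7}$$

*Step 2: pairs.* Fix $l<m$. Apply Lemma 2(i) to the identity matrix and group the $y_i$ by the ball containing them. Multiplicativity of the norms and (1) give $I=Y_1+Y_2+Y_3$ with
$$\|\sqrt{B_l}Y_1\|_2,\quad\|Y_2\sqrt{B_m}\|_2,\quad\|\sqrt{A_l}Y_3\sqrt{A_m}\|_1\ \lesssim1. \tag{8}$$

Write $I=\sum QQ'$, where $Q$ and $Q'$ run over the spectral projections of $\Omega_l$ and $\Omega_m$. There are $O(N^2)$ terms. Their singular value decompositions give
$$I=\sum_i\tau_iu_iv_i^*,\qquad\tau_i=u_i^*v_i\in(0,1].$$
Here $u_i$ is an eigenvector of $A_l,B_l$ with eigenvalues $a_i\le b_i$, and $v_i$ is an eigenvector of $A_m,B_m$ with eigenvalues $a_i'\le b_i'$. The operators $u_iv_i^*$ are Hilbert–Schmidt orthonormal. Every partial sum of the expansion has operator norm $O(N^2)$, and every operator $G$ satisfies
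$$\sum_i|u_i^*Gv_i|^2\le\|G\|_2^2,\qquad\sum_i|u_i^*Gv_i|\le O(N^2)\|G\|_1. \tag{9}$$

Write $\tau_i=u_i^*Fv_i+u_i^*(I-F)v_i$, first with $F=F_m$ and then with $F=F_l$. From (6) and (9) we get bounds of Nussbaum–Szkoła type [15]:
$$\sum_i\min(b_i,a_i')\tau_i^2\lesssim1,\qquad\sum_i\min(a_i,b_i')\tau_i^2\lesssim1. \tag{10}$$

Sort the indices into classes $\mathcal I_1,\mathcal I_2,\mathcal I_3$ by the first applicable rule:

1. If $b_i\le a_i'$, put $i$ in $\mathcal I_1$.
2. If $b_i'\le a_i$, put $i$ in $\mathcal I_2$.
3. Otherwise put $i$ in one class $\mathcal I_j$ with $|u_i^*Y_jv_i|\ge\tau_i/3$.

Using (10) for the first two rules and (8), (9) for the third,
$$\sum_{\mathcal I_1}b_i\tau_i^2,\quad\sum_{\mathcal I_2}b_i'\tau_i^2,\quad\sum_{\mathcal I_3}\sqrt{a_ia_i'}\,\tau_i\ \lesssim1 .$$
If $i\notin\mathcal I_1$, then $a_i'<b_i$. If $i\notin\mathcal I_2$, then $a_i\le b_i'$, because either rule 2 failed or rule 1 gave $a_i\le b_i\le a_i'\le b_i'$. So (10) also yields
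$$\sum_{i\notin\mathcal I_1}a_i'\tau_i^2,\quad\sum_{i\notin\mathcal I_2}a_i\tau_i^2\ \lesssim1 .$$
Define $Y_{ml}=\sum_{\mathcal I_1}\tau_iu_iv_i^*$ and $Y_{lm}^*=\sum_{\mathcal I_2}\tau_iu_iv_i^*$. For both orders of $l$ and $m$ we have shown
$$\begin{gathered}\|Y_{ml}\|,\quad\|(I-Y_{ml})\sqrt{A_m}\|_2,\quad\|\sqrt{B_l}Y_{ml}\|_2\ \lesssim1,\\ \|\sqrt{A_l}(Y_{lm}^*+Y_{ml}-I)\sqrt{A_m}\|_1\lesssim1.\end{gathered} \tag{11}$$

*Step 3: merging.* We need one operator $X_m$ that acts like $Y_{ml}$ against each rival $l$. Put
$$\Delta_{mk}=Y_{mk}-F_m,\qquad X_m=F_m+\sum_{k\ne m}S_k\Delta_{mk}.$$
By (6) and (11),
$$\|\Delta_{mk}\|,\quad\|\Delta_{mk}\sqrt{A_m}\|_2,\quad\|\sqrt{B_k}\Delta_{mk}\|_2\ \lesssim1. \tag{12}$$

The first bound in (5) follows from (6), (12) and $\|S_k\|\le1$.

The second follows from (6) and the following consequences of (7) and (12):
$$\|\sqrt{B_l}S_l\Delta_{ml}\|_2\le\|\sqrt{B_l}\Delta_{ml}\|_2\lesssim1,$$
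$$\|\sqrt{B_l}S_k\Delta_{mk}\|_2\le\|\sqrt{B_l}S_k\|_2\,\|\Delta_{mk}\|\lesssim1\qquad(k\ne l,m).$$

For the third, observe that
$$\sqrt{A_l}(X_m-Y_{ml})\sqrt{A_m}=-\big[\sqrt{A_l}(I-S_l)\big]\big[\Delta_{ml}\sqrt{A_m}\big]+\sum_{k\ne l,m}\big[\sqrt{A_l}S_k\big]\big[\Delta_{mk}\sqrt{A_m}\big].$$
Each bracket has Hilbert–Schmidt norm $\lesssim1$, by (7), (12) and $A_l\le B_l$. So the left side has trace norm $\lesssim1$. Exchanging $l$ and $m$ and taking adjoints gives the same for $\sqrt{A_l}(X_l^*-Y_{lm}^*)\sqrt{A_m}$. Together with the last bound in (11), this proves (5) and the direct part.

For the converse, take tests achieving $(\mathbf E,\mathbf U)$ and fix $l\ne m$. Let $\boldsymbol\sigma$ and $\boldsymbol\rho$ be $N$-fold tensor products of arbitrary members of $\mathcal W_l$ and $\mathcal W_m$. They are mixtures of the $\rho_{l,\mathbf s}$ and of the $\rho_{m,\mathbf s}$, so
$$\|\sqrt{\boldsymbol\sigma}\,T_m\|_2^2\le\beta_l,\qquad\|T_l\sqrt{\boldsymbol\rho}\|_2^2\le\beta_m,\qquad\|(I-T_m)\sqrt{\boldsymbol\rho}\|_2^2\le\alpha_m. \tag{13}$$
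For $T'=I-T_l-T_m\ge0$, Hölder's inequality gives
$$\|\sqrt{\boldsymbol\sigma}\,T'\sqrt{\boldsymbol\rho}\|_1^2\le\operatorname{tr}\boldsymbol\sigma T'\cdot\operatorname{tr}\boldsymbol\rho T'\le\alpha_l\alpha_m. \tag{14}$$

By (13), $|\operatorname{tr}T_mx^{\otimes N}|\lesssim1$ on each $\mathcal L_l$ with $l\ne m$, and $|\operatorname{tr}(I-T_m)x^{\otimes N}|\lesssim1$ on $\mathcal K_m$. Lemma 1 gives (A).

For (B) use $I=T_m+T_l+T'$. By the bipolar theorem, a linear form with $|\phi|\le\nu_3$ is a convex combination of forms
$$y\mapsto e^{(E_l+E_m)/2}\operatorname{tr}(z\sqrt\sigma\,y\sqrt\rho),\qquad\|z\|\le1,\ \sigma\in\mathcal W_l,\ \rho\in\mathcal W_m .$$
Expanding $\phi^{\otimes N}$ and applying (14) to each term gives
$$|\phi^{\otimes N}(T')|^2\le e^{N(E_l+E_m)}\alpha_l\alpha_m\lesssim1 .$$
The same argument, with $\|z\|_2\le1$ and (13), handles $T_m$ for $\nu_1$ and $T_l$ for $\nu_2$. Lemma 2(ii) gives (B). ∎

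## V. Optimal decision schemes

The test built above attains every point of the region, including its boundary. Simpler schemes are optimal at the two extremes. The first is the setting of [1, Theorem 1], which prescribes only the total error and the rejection probability.

**Theorem 2.** *Let $E_m,E_{R,m}\ge0$. Tests with $\alpha_m\lesssim e^{-NE_m}$ and $\alpha_{R,m}\lesssim e^{-NE_{R,m}}$ for all $m$ exist if and only if, with $\mathbf U=\mathbf E$, the sets $\mathcal L_l$ and $\mathcal K_m$ are separated for all $l\ne m$. One can then take $T_R=0$.*

*Proof.* Let $\operatorname{Err}(A_1,\dots,A_M)$ be the minimum of $\sum_m\operatorname{tr}A_m(I-T_m)$ over tests with $T_R=0$. Step 1, applied to two hypotheses, gives $\operatorname{Err}(A_l,A_m)\lesssim1$. By [7, Theorem 3.1], all positive semidefinite matrices satisfy
$$\operatorname{Err}(A_1,\dots,A_M)\le8\sum_{l<m}\operatorname{Err}(A_l,A_m).$$
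Hence (2) holds with $T_R=0$. Necessity follows from (13), $\beta_l\le\alpha_l$ and Lemma 1. ∎

At the other extreme no undetected error is allowed, and the region has a closed form for all $M$ and all AVS's. Its converse uses the familiar fidelity bound for unambiguous discrimination [16]. The point is that the pairwise bounds are attained simultaneously.

**Theorem 3.** *Let $E_m\ge0$. Tests with $\beta_m=0$ and $\alpha_m\lesssim e^{-NE_m}$ for all $m$ exist if and only if, for all $l\ne m$,*
$$E_m\le-\log\max_s\operatorname{tr}\rho_{m,s}\Pi_l,\qquad E_l+E_m\le-\log\max_{\sigma\in\mathcal W_l,\ \rho\in\mathcal W_m}\|\sqrt\sigma\sqrt\rho\|_1^2 .$$

*Proof.* Let $I-X_m$ project onto the sum of the ranges of $\Pi_l^{\otimes N}$, $l\ne m$. Hartz [17] proved that, for finitely many subspaces $V_l\subset\mathbb C^d$, the algebraic sum of the Hilbert spaces $\bigoplus_NV_l^{\otimes N}$ is closed in $\bigoplus_N(\mathbb C^d)^{\otimes N}$. The sum of their projections is therefore bounded below on its range. So, with $C$ independent of $N$,
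$$I-X_m\le C\sum_{l\ne m}\Pi_l^{\otimes N}.$$
The first condition now gives $\|(I-X_m)\sqrt{A_m}\|_2\lesssim1$.

Since $\sqrt{\Omega_l}X_m=0$ for $l\ne m$, the second quantity in (5) vanishes and the third equals $\|\sqrt{A_l}\sqrt{A_m}\|_1$. This is $\lesssim1$ by (1) and the second condition. The test of Lemma 3 satisfies $T_m\le2X_m$, also after averaging over permutations, so it makes no undetected errors.

Conversely, $\beta_l=0$ forces $T_m\Pi_l^{\otimes N}=0$ for $m\ne l$. Thus $I-T_m\ge\Pi_l^{\otimes N}$, which gives the first condition. Also $(\sqrt\sigma\sqrt\rho)^{\otimes N}=\sqrt\sigma^{\otimes N}T'\sqrt\rho^{\otimes N}$, so (14) gives the second. ∎

## VI. Geometric interpretations

Condition (A) describes a mountain pass, with the trace as height. It says that one cannot travel inside the hull from $\mathcal K_m$ to a rival set while staying above height one.

For example, take invertible $\rho\in\mathcal W_m$ and $\sigma\in\mathcal W_l$. By the three lines theorem, the hull contains
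$$e^{(\theta E_m+(1-\theta)U_l)/2}\rho^{\theta/2}z\,\sigma^{(1-\theta)/2},\qquad0\le\theta\le1,\quad\|z\|_2\le1 .$$
Choosing $z$ to maximize the trace gives a path from $\mathcal L_l$ to $\mathcal K_m$. If it stayed above height one, it could be rescaled into some $\Sigma_t$ with $t>1$. So (A) forces
$$\theta E_m+(1-\theta)U_l\le-\log\operatorname{tr}\rho^\theta\sigma^{1-\theta}\quad\text{for some }\theta\in[0,1].$$
This is the converse part of the quantum Hoeffding bound [5]. The hull of a union can contain further routes, which account for the failure of pairwise formulas found in [9].

Condition (B) holds whenever some bounded analytic disc in $\mathbb M$ has its centre at the identity and its boundary in $\mathcal Z_{lm}$. The three balls correspond to the decisions $H_m$, $H_l$ and neither. The constant disc in the third ball gives the fidelity condition of Theorem 3.

## VII. Results for classical and pure sources

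For diagonal matrices the region also follows from the method of types, as in [2], [3]. We record it for comparison with [1]. For a distribution $W$ put $D_m(W)=\min_{W_m\in\mathcal W_m}D(W\|W_m)$.

**Theorem 4.** *For classical AVS's, $(\mathbf E,\mathbf U)$ is achievable if and only if there are no $W$ and $l\ne m$ with $D_m(W)<E_m$ and $D_l(W)<U_l$.*

*Proof.* Accept $H_m$ when the observed type satisfies $D_m(W)<E_m$. These events are disjoint because $E_l\le U_l$. The class of type $W$ has $\Omega_m$-weight $\lesssim e^{-ND_m(W)}$, which gives (2).

Conversely, suppose both strict inequalities hold at $W$. Take types $W_N\to W$ supported within the support of $W$. On the class of $W_N$, the diagonal entries of $T_m$ or of $I-T_m$ average at least $\frac12$. For each $N$, therefore, $\beta_l\ge e^{-ND_l(W)-o(N)}$ or $\alpha_m\ge e^{-ND_m(W)-o(N)}$. This contradicts achievability. ∎

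This converse applies equally to the operators $F_m$ of Step 1. Hence (A) implies (B) for classical sources.

**Remark 1.** The region printed in [1, Theorem 1] requires of the $E_m$ only that every $W$ satisfy $D_m(W)>E_m$ for some $m$. For $M\ge3$ this is not sufficient. Take three memoryless sources of which exactly the first two coincide. Small positive $E_m$ and $E_{R,m}=0$ satisfy the printed conditions, although $\alpha_1+\alpha_2\ge1$. The printed restriction on $E_{R,m}$ is not necessary either, since a test need never reject. The correct statement is Theorem 4 with $\mathbf U=\mathbf E$ and arbitrary $E_{R,m}$.

Now let $|\mathcal S|=1$ and $\rho_m=\psi_m\psi_m^*$ with unit vectors $\psi_m$. Put $c_{lm}=-\log|\psi_l^*\psi_m|^2$.

**Theorem 5.** *For pure memoryless sources, $(\mathbf E,\mathbf U)$ is achievable if and only if*
$$\min(U_l,\,U_m,\,E_l+E_m)\le c_{lm}\qquad\text{for all }l\ne m. \tag{15}$$

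*Proof.* A polynomial bounded on $\mathcal Z_{lm}$ is invariant under translations by $\ker\nu_3$, so it depends only on $\psi_l^*y\psi_m$. This form maps $\mathcal Z_{lm}$ onto the disc of radius $e^{-\min(U_l,U_m,E_l+E_m)/2}$. Thus (B) is (15).

Each of $\mathcal K_m$ and $\mathcal L_l$ is a Hilbert–Schmidt ball in its own span. By (4), a point of the hull of their union has norm at most the largest radius among the balls whose spans contain it. It therefore lies in that ball, and the hull is the union itself. So (A) fails exactly when some $\mathcal K_m\cap\mathcal L_l$ with $l\ne m$ contains a matrix of trace greater than one. Since
$$\mathcal K_m\cap\mathcal L_l=\{\lambda\psi_m\psi_l^*:\ |\lambda|\le e^{\min(E_m,U_l)/2}\},$$
condition (A) reads $\min(E_m,U_l)\le c_{lm}$. This follows from (15). ∎

**Remark 2.** Take two pure sources and $c_{12}/2<E_1=E_2<c_{12}<U_1=U_2$. Then (A) holds and (B) fails. Each hypothesis has its own test with the required reliabilities, but no single measurement serves both. By Theorem 4 this cannot happen for classical sources.

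## References

[1] N. Grigoryan, A. Harutyunyan, S. Voloshynovskiy and O. Koval, "On multiple hypothesis testing with rejection option," arXiv:1102.3520.

[2] E. Tuncel, "On error exponents in hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] F.-W. Fu and S.-Y. Shen, "Hypothesis testing for arbitrarily varying source with exponential-type constraint," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] F. Brandão, A. Harrow, J. Lee and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," arXiv:1308.6702.

[5] M. Hayashi, "Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding," *Phys. Rev. A*, vol. 76, 2007; H. Nagaoka, "The converse part of the theorem for quantum Hoeffding bound," arXiv:quant-ph/0611289.

[6] K. Li, "Discriminating quantum states: the multiple Chernoff distance," *Ann. Statist.*, vol. 44, 2016.

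[7] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.

[8] K. Fang and M. Hayashi, "Error exponents of quantum state discrimination with composite correlated hypotheses," arXiv:2508.12901; "Generalized quantum Chernoff bound," arXiv:2508.12889.

[9] M. Mosonyi, Z. Szilágyi and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," arXiv:2011.04645.

[10] K. Ji and B. Regula, "Beyond Hoeffding and Chernoff: trading conclusiveness for advantages in quantum hypothesis testing," arXiv:2510.07601.

[11] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[12] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[13] S. Finski, "Submultiplicative norms and filtrations on section rings," arXiv:2210.03039.

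[14] R. M. Range, *Holomorphic Functions and Integral Representations in Several Complex Variables*, Springer, 1986.

[15] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[16] T. Rudolph, R. Spekkens and P. Turner, "Unambiguous discrimination of mixed states," arXiv:quant-ph/0303071; Y. Feng, R. Duan and M. Ying, "Unambiguous discrimination between quantum mixed states," arXiv:quant-ph/0403147.

[17] M. Hartz, "Topological isomorphisms for some universal operator algebras," *J. Funct. Anal.*, vol. 263, 2012.
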